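\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\dist{\mathrm{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propos}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Exceptional grids for binary images of a Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar Poisson process becomes a binary image when its counts in a square grid are thresholded at a level $c$. We ask how much this image can change if the points are kept and the grid is moved. For $c\ge2$, a shift by a fraction $\varepsilon\le1/2$ of a bin changes every local function of the image, in mean square and up to constant factors, as much as resampling each pixel with probability $\varepsilon$. We then consider any $c\ge1$, six-neighbour adjacency, and the critical intensity, at which a pixel is black with probability $1/2$. A fixed grid shows no infinite black cluster. Almost surely, however, there are rigid motions of the grid that show one, two and three such clusters, and none that shows four. Shifts alone, or rotations about the origin alone, give up to two. We determine the Hausdorff dimensions of all these sets of grids.
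\end{abstract}

\section{Introduction}
Point patterns are often analysed through images. One covers the data by a grid, counts the points in each bin, and colours a bin black if it holds at least $c$ points. \citet{GKSM} use this procedure to detect gamma-ray sources. \citet{EHKM} base tests of complete spatial randomness on the Minkowski functionals of the image, that is, on its area, perimeter and Euler characteristic; see \citet{FR} for a review of such tests. For a homogeneous Poisson process the pixels are independent, and the law of the image does not depend on where the grid is put. The image itself does. This leads to the question of the present paper: how different can the binary images of \emph{one} completely random pattern be?

We know of no earlier treatment of this question. The closest work concerns dynamical percolation, introduced by \citet{HPS}, in which pixels are resampled independently in time. For the critical triangular lattice, \citet{SS} proved that there are exceptional times with an infinite black cluster, but no times with two. \citet{GPS} showed that the exceptional times have dimension $31/36$, and \citet{TV} extended the underlying correlation estimate to all arm events. \citet{GV} found exceptional times for long-range exclusion dynamics. In all these models fresh randomness is supplied as time passes. A geometric parameter appears in \citet{BS}, who found exceptional planar sections of a Boolean model in $\R^4$.

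When a grid is moved, no randomness is added, and a bin exchanges points only with its neighbours. We show that thresholding nevertheless turns the motion into noise. The correlation between the two images is bounded by that of independent resampling, at a rate given by the local misalignment of the grids. For $c\ge2$ this holds for all local functions. For $c=1$ it fails in general, but holds for functions that ignore isolated black pixels.

For $c\ge2$ it follows that a shift by a fraction $\varepsilon$ of a bin costs the Minkowski functionals a correlation of exact order $\varepsilon$, whatever the size of the image. Connectivity reacts far more strongly. Our main result, Theorem~\ref{main}, applies to every threshold, with six-neighbour adjacency and at the critical intensity. It says that the number of infinite black clusters takes exactly the values $0,1,2,3$ as the grid runs through all its positions. The grids with three clusters form a set of dimension $4/9$, and the rotation angles with at least one cluster form a set of dimension $79/84$.

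Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:comp} compares a motion of the grid with independent noise. Shifts and Minkowski functionals are the subject of Section~\ref{sec:shift}. Section~\ref{sec:cross} provides two estimates for crossing probabilities, from which the main result is derived in Section~\ref{sec:exc}. Section~\ref{sec:end} lists what remains open.

\section{Binary images on a moved grid}\label{sec:def}
We take the side of a bin as the unit of length. Let $\Phi$ be a Poisson process on $\R^2$ with intensity $\kappa>0$, fix an integer $c\ge1$, and put $B_x=x+[-1/2,1/2)^2$ for $x\in\Z^2$. A rigid motion $\gamma=(\theta,u)$ acts by $\gamma z=O_\theta z+u$, where $O_\theta$ is the rotation by $\theta$. The sets $\gamma B_x$ are the \emph{moved bins}, and
\[
Z^\gamma_x:=\mathbf 1\{\Phi(\gamma B_x)\ge c\},\qquad x\in\Z^2,
\]
is the \emph{binary image}, with $1$ standing for black. We write $Z$ if $\gamma$ is the identity and $Z^u$ if $\gamma=(0,u)$. For fixed $\gamma$, the pixels are independent and black with probability $p=\P(\mathrm{Po}(\kappa)\ge c)$. The law of the family $(Z^{\gamma_0\gamma})_\gamma$ does not depend on $\gamma_0$.

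Let $\Lambda_n=\{x\in\Z^2:|x|_\infty\le n\}$. Radii that are not integers are rounded. The letters $b$ and $C$ denote small and large positive constants, which may change from line to line and may depend on $c$ and $\kappa$. Norms $\|\cdot\|$ and inner products are those of $L^2$.

A function $f$ of the image is \emph{local} if it depends on finitely many pixels. Let $D_xf$ be its increment when $x$ turns from white to black, and let $Q_xf$ be $f$ minus its mean over the colour of $x$. Then $Q_x$ is an orthogonal projection, and $\|Q_xf\|^2=p(1-p)\|D_xf\|^2$. Let $\hat f(S)$ denote the coefficients of $f$ in the orthonormal basis $\prod_{x\in S}\big((Z_x-p)/\sqrt{p(1-p)}\big)$, with $S$ finite.

For $\varepsilon\in[0,1]^{\Z^2}$, let $Z'$ arise from $Z$ by resampling each pixel $x$ independently with probability $\varepsilon_x$. As in \citet{BKS}, consider
\[
N_\varepsilon(f):=\E[f(Z)f(Z')]=\Big\langle f,\prod_x(I-\varepsilon_xQ_x)f\Big\rangle=\sum_S\hat f(S)^2\prod_{x\in S}(1-\varepsilon_x).
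\]
The last expression shows that
\begin{equation}\label{raise}
0\le N_\varepsilon(f)-N_{\tilde\varepsilon}(f)\le\sum_x(\tilde\varepsilon_x-\varepsilon_x)\|Q_xf\|^2\qquad\text{if }\varepsilon\le\tilde\varepsilon.
\end{equation}

If $c\ge2$, every local function is called \emph{admissible}. If $c=1$, we require in addition that, for each $x$, $D_xf$ vanishes whenever the eight pixels surrounding $x$ are white.

\section{Dependence between two images}\label{sec:comp}
Throughout this section, $\gamma=(\theta,u)$ with $|\theta|\le1/100$ and arbitrary $u$. We measure the misalignment of the two grids at $x$ by
\[
\eta_x=\eta_x(\gamma):=|\theta|+\dist(x,\gamma\Z^2)\in[0,1].
\]
Writing $|\cdot|$ also for area, put $w(y,y')=\sum_v|B_y\cap\gamma B_v|\,|B_{y'}\cap\gamma B_v|$. This is the measure of the pairs in $B_y\times B_{y'}$ that lie in a common moved bin.

\begin{lemma}\label{geom}
For each $x$, the bound $w(y,y')\ge b\eta_x$ holds for all horizontally adjacent pairs in $x+\Lambda_2$, or for all vertically adjacent pairs in $x+\Lambda_2$. Moreover,
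\[
1/9\le\max_v|B_x\cap\gamma B_v|\le1-b\eta_x.
\]
\end{lemma}
\begin{proof}
Let $d_1,d_2$ be the distances of the coordinates of $\gamma^{-1}x$ from $\Z$. Suppose that $d_1\ge d_2$; the other case gives the vertical pairs. Let $e$ be the common edge of a horizontal pair $B_y,B_{y'}$. For $a\in e$, let $\varphi(a)$ be the distance of the first coordinate of $\gamma^{-1}a$ from $\Z+1/2$. Since $a-x$ has length at most $3$ and first coordinate in $\Z+1/2$, we have $\varphi\ge d_1-3|\theta|$.

Choose a segment $e'\subset e$ of length $1/4$ at distance at least $1/20$ from the nearly horizontal lines of the moved grid. Along $e'$, the first coordinate of $\gamma^{-1}a$ is affine with slope $\pm\sin\theta$. Hence $\varphi\ge|\sin\theta|/16$ on a subset of length at least $1/8$, and on this subset the two bounds give $\varphi\ge b\eta_x$.

For $a$ in this subset, the horizontal chord through $a$ of the moved bin containing $a$ extends at least $\varphi(a)$ to both sides, and at least $1/2$ to one side. As $e'$ meets at most two moved bins, the bin and the side are the same on a subset of length $1/32$. This bin overlaps one of $B_y,B_{y'}$ in area at least $1/64$, and the other in area at least $b\eta_x/32$. The first assertion follows.

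The bin $B_x$ meets at most nine moved bins. Putting $s_v=|B_x\cap\gamma B_v|$, we have, for $y\ne x$,
\[
w(x,y)\le\sum_vs_v(1-s_v)\le2(1-\max_vs_v).
\]
This gives the second assertion.
\end{proof}

Let $U_x$ be the union of the bins $B_y$, $y\in x+\Lambda_4$, and let $V_x$ be the union of the moved bins contained in $U_x$. Note that $V_x\supset B_y$ for $y\in x+\Lambda_2$. On the square integrable functions of $\Phi|_{U_x}$, let $T_x$ be the conditional expectation given $\Phi|_{U_x\setminus V_x}$ and the colours of the moved bins in $V_x$.

Let $F_x$ be the space of functions of $(Z_y)_{y\in x+\Lambda_4}$. For $c\ge2$, put $K_x=F_x$. For $c=1$, let $K_x$ consist of those $g\in F_x$ for which $D_xg$ vanishes whenever the eight pixels surrounding $x$ are white.

\begin{lemma}\label{local}
There is $b_0=b_0(c,\kappa)\in(0,1]$ such that $\|g-T_xg\|^2\ge b_0\eta_x\|Q_xg\|^2$ for all $g\in K_x$.
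\end{lemma}
\begin{proof}
Assume $\eta_x>0$. We regard $T_xg$ as a function of the conditioning data and put $\Delta=g-T_xg$.

\emph{The case $c\ge2$.} For each bin, choose a largest intersection with a moved bin and call it the main part. Let $E$ be the event that all points in $U_x$ lie in main parts, that $B_x$ holds $c-1$ points, and that every other bin of $U_x$ holds $0$ or $c$ points. Main parts have area at least $1/9$. Hence the intersection of $E$ with any prescribed colouring of the other bins has probability at least $b$.

On $E$, add a point $a$ to $B_x$ outside its main part. This turns $x$ black. The moved bin containing $a$ held a multiple of $c$ points, so it keeps its colour, because $c\ge2$. Thus $T_xg$ is unchanged, and
\[
D_xg=\Delta(\Phi+\delta_a)-\Delta(\Phi).
\]
By Lemma~\ref{geom}, the possible positions $a$ have area at least $b\eta_x$. We square, integrate over $a$, and apply the Mecke equation \citep[Chapter 4]{LP}:
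\[
b\eta_x\|D_xg\|^2\le2\kappa\int_{B_x}\E\Big[\mathbf 1_E\big(\Delta(\Phi+\delta_a)^2+\Delta(\Phi)^2\big)\Big]\,da\le2(c+\kappa)\|\Delta\|^2.
\]

\emph{The case $c=1$.} Suppose that Lemma~\ref{geom} applies to the horizontal pairs, and let $y,y'$ be one of them. Let $\zeta$ be a colouring of $x+\Lambda_4$ with $y$ black and $y'$ white, and let $\zeta'$ arise by turning $y'$ black. Let $E$ be the event that $B_y$ and $B_{y'}$ are empty and that the other bins are coloured as in $\zeta$. If $a\in B_y$ and $a'\in B_{y'}$ lie in a common moved bin, then on $E$
\[
g(\zeta')-g(\zeta)=\Delta(\Phi+\delta_a+\delta_{a'})-\Delta(\Phi+\delta_a).
\]
The Mecke equation now gives
\[
\kappa^2w(y,y')\P(E)\big(g(\zeta')-g(\zeta)\big)^2\le2(1+\kappa)\|\Delta\|^2.
\]
So, within $x+\Lambda_2$, flipping a pixel that has a black horizontal neighbour changes $g$ by at most $C\|\Delta\|/\sqrt{\eta_x}$.

This bounds $|D_xg|$ if the row of $x$ in $x+\Lambda_2$ contains another black pixel. Indeed, at most eight such flips transform any row that is not entirely white into any other such row. If the row of $x$ contains no other black pixel, we transform each of the other non-white rows so that only its leftmost pixel is black. Then $x$ is surrounded by white pixels and can be flipped without changing $g$, after which we restore the other rows. In all cases, $|D_xg|\le C\|\Delta\|/\sqrt{\eta_x}$.
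\end{proof}

We pass from single blocks to the whole image by tensorization, in the spirit of \citet{W}.

\begin{theorem}\label{comp}
There is $b=b(c,\kappa)>0$ such that, for every $\gamma=(\theta,u)$ with $|\theta|\le1/100$ and all admissible $f$ and $g$,
\[
\big(\E[f(Z)g(Z^\gamma)]\big)^2\le N_{b\eta(\gamma)}(f)\,N_{b\eta(\gamma^{-1})}(g).
\]
\end{theorem}
\begin{proof}
Let $M:L^2(Z)\to L^2(Z^\gamma)$ be the conditional expectation given $Z^\gamma$, and put $|M|=(M^*M)^{1/2}$. The polar decomposition and the Cauchy--Schwarz inequality give
\[
\langle Mf,g\rangle^2\le\langle f,|M|f\rangle\,\langle g,|M^*|g\rangle.
\]
Since $(Z^\gamma,Z)$ has the law of $(Z,Z^{\gamma^{-1}})$, it suffices to prove $\langle f,|M|f\rangle\le N_{b\eta}(f)$.

Let $X\subset\Z^2$ be a finite set for which the $U_x$, $x\in X$, are disjoint. All tensor products below are extended by the identity outside these blocks. The operator $\bigotimes_{x\in X}T_x$ is the conditional expectation with respect to a $\sigma$-field for which $Z^\gamma$ is measurable. If $\widetilde T_x$ denotes the compression of $T_x$ to $F_x$, we therefore have $M^*M\le\bigotimes_{x\in X}\widetilde T_x$. The square root is operator monotone, and tensor products preserve the order of positive operators. Hence
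\[
|M|\le\bigotimes_{x\in X}\widetilde T_x^{1/2}\le\bigotimes_{x\in X}\tfrac12(I+\widetilde T_x).
\]
By Lemma~\ref{local}, the quadratic form of $\frac12(I+\widetilde T_x)$ is bounded on $K_x$ by that of $I-\frac12b_0\eta_xQ_x$. An admissible $f$ belongs to the tensor product of the spaces $K_x$ with the functions of the remaining pixels. Consequently,
\begin{equation}\label{sparse}
\langle f,|M|f\rangle\le\sum_S\hat f(S)^2\prod_{x\in S\cap X}\big(1-\tfrac12b_0\eta_x\big).
\end{equation}

Now choose $X$ at random. Mark all pixels independently with probability $1/2$. Among the pixels on which $f$ depends, let $X$ consist of those $x$ that are the only marked pixel of $x+\Lambda_8$. The events $\{x\in X\}$ have probability $2^{-289}$ and are independent within each residue class modulo $17\Z^2$. For given $S$, one of these classes carries at least the fraction $1/289$ of $\sum_{x\in S}\eta_x$. For a suitable $b\le1/2$, the product in (\ref{sparse}) thus has mean at most
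\[
\exp\Big(-2b\sum_{x\in S}\eta_x\Big)\le\prod_{x\in S}(1-b\eta_x).
\]
Averaging (\ref{sparse}) over $X$ completes the proof.
\end{proof}

For $c=1$, admissibility cannot be dropped. Let $f$ indicate that an $n\times n$ block is white, and let $u=(n^{-3/2},0)$. Then $\E[f(Z)f(Z^u)]/\|f\|^2=e^{-\kappa n|u|}\to1$, whereas $N_{b|u|}(f)/\|f\|^2=(1-bp|u|)^{n^2}\to0$.

\section{Shifts and Minkowski functionals}\label{sec:shift}
Resampling each pixel with probability $\varepsilon$ changes $f$ in mean square by an amount of order
\[
\mathcal E_\varepsilon(f):=\sum_S\hat f(S)^2\min\{1,\varepsilon|S|\}.
\]
The next result shows that Theorem~\ref{comp} captures the true effect of a shift.

\begin{theorem}\label{shift}
Let $c\ge2$. For every local $f$ and every $u\in[-1/2,1/2]^2$,
\[
b\,\mathcal E_{|u|}(f)\le\E\big(f(Z)-f(Z^u)\big)^2\le C\,\mathcal E_{|u|}(f).
\]
\end{theorem}
\begin{proof}
Here $\eta_x=|u|$ for all $x$. By Theorem~\ref{comp}, the middle term is at least $2\sum_S\hat f(S)^2(1-(1-b|u|)^{|S|})$, which gives the lower bound.

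For the upper bound, let $h_n$ be the kernels of the Poisson chaos expansion of $f(Z)$; see \citet[Chapter 18]{LP}. They are constant on products of bins, and $f(Z^u)$ has the kernels $h_n^u(z_1,\dots,z_n)=h_n(z_1-u,\dots,z_n-u)$. The two kernels agree unless $z_i$ and $z_i-u$ lie in different bins for some $i$. This happens on a fraction at most $2n|u|$ of each product of bins, and of each product of moved bins. Hence $\|h_n-h_n^u\|^2\le8n|u|\,\|h_n\|^2$.

The sum $\sum_nn\,n!\,\|h_n\|^2$ is the integral, with respect to $\kappa\,da$, of the mean squared change of $f(Z)$ caused by an additional point at $a$. Therefore
\[
\E\big(f(Z)-f(Z^u)\big)^2\le8\kappa|u|\sum_x\|D_xf\|^2=C|u|\sum_S|S|\hat f(S)^2.
\]
Apply this to the part of $f$ with $|S|\le1/|u|$, and use the triangle inequality for the remainder.
\end{proof}

The functionals $A_{m,c}$, $P_{m,c}$ and $\chi_{m,c}$ of \citet{EHKM} are sums over the $2\times2$ windows of an $m\times m$ image with white border. Their coefficients thus vanish for $|S|>4$, and Theorem~\ref{shift} has the following consequence.

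\begin{coro}\label{mink}
Let $c\ge2$ and $u\in[-1/2,1/2]^2$. Every nonconstant linear combination $f$ of $A_{m,c}$, $P_{m,c}$ and $\chi_{m,c}$ satisfies
\[
b|u|\le1-\mathrm{Corr}\big(f(Z),f(Z^u)\big)\le C|u|,
\]
with constants that depend neither on $m$ nor on the combination.
\end{coro}

\section{Crossings at the critical intensity}\label{sec:cross}
From now on, $c\ge1$ is arbitrary and $\kappa$ is chosen so that $p=1/2$. For instance, $\kappa=\log2$ if $c=1$. Clusters refer to six-neighbour adjacency, in which $x$ is adjacent to $x\pm(1,0)$, $x\pm(0,1)$ and $x\pm(1,1)$. Each $Z^\gamma$ is then critical site percolation on the triangular lattice.

Fix $k\in\{1,2,3,4\}$. For $2\le r<s$, put $\Lambda_{r,s}=\Lambda_s\setminus\Lambda_{r-1}$. Let $f_{r,s}$ indicate that the image restricted to $\Lambda_{r,s}$ has at least $k$ black clusters joining $\{|x|_\infty=r\}$ to $\{|x|_\infty=s\}$. For $s\le r$, put $f_{r,s}=1$. These functions are admissible, and $f_{r,s}\le f_{r',s'}$ if $r\le r'$ and $s'\le s$. They describe the one-arm event if $k=1$, and the alternating $2k$-arm event otherwise. We write
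\[
\alpha(r,s)=\alpha_k(r,s)=\E f_{r,s}(Z),\qquad\pi(s)=\alpha_2(2,s),\qquad t(r)=\min\Big\{1,\frac1{r^2\pi(r)}\Big\}.
\]
We use the following known results.
\begin{itemize}
\item[(P1)] For $2\le r\le s\le s'$, we have $\alpha(r,2r)\ge b$ and $\alpha(r,s)\alpha(s,s')\le C\alpha(r,s')$. With probability at least $b$, a white circuit in $\Lambda_{r,2r}$ surrounds $\Lambda_{r-1}$ \citep{K,N}.
\item[(P2)] As $s/r\to\infty$, uniformly in $r$, we have $\alpha_k(r,s)=(r/s)^{\xi_k+o(1)}$. Here $\xi_1=5/48$, and $\xi_k=(4k^2-1)/12$ for $k\ge2$ \citep{LSW,SW}. In particular, $t(r)=r^{-3/4+o(1)}$.
\item[(P3)] For $s>r$, constant noise at rate $t(r)$ gives $N_{t(r)}(f_{r,s})\le C\alpha(r,s)^2$ \citep[Theorem 1.3]{TV}.
\end{itemize}
The cited papers use annuli of various shapes, which by inclusion and (P1) affects only the constants. We abbreviate $\xi=\xi_k$. One deterministic observation is also needed.
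\begin{itemize}
\item[(P4)] Let $d\ge3$ and $x+\Lambda_d\subset\Lambda_{r+1,s-1}$. If a recolouring of $x+\Lambda_1$ changes $f_{r,s}$, then $x+\Lambda_{2,d}$ is crossed by two of its black clusters.
\end{itemize}
Indeed, otherwise every black path between boundary pixels of $\Lambda_{r,s}$ could be rerouted so as to avoid $x+\Lambda_1$.

A motion $\gamma=(\theta,u)$ displaces bins at distance $n$ by about $|u|+n|\theta|$. This reaches the rate $n^{-3/4}$ of (P3) at the scale
\[
\rho=\rho(\gamma):=\min\{|u|^{-4/3},|\theta|^{-4/7}\}.
\]
We show that crossings decorrelate beyond this scale. The difficulty is that a rotated grid comes back into near alignment with the original one around infinitely many sites.

\begin{propos}\label{two}
For $\delta\in(0,1)$ there are $C$ and $\rho_0$, depending on $\delta$, such that for $2\le r<R$ and $\rho_0\le\rho(\gamma)<\infty$
\[
\E\big[f_{r,R}(Z)f_{r,R}(Z^\gamma)\big]\le C\rho^{\xi+\delta}|\theta|^{-\delta}\alpha(r,R)^2.
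\]
If $\theta=0$, the factor $|\theta|^{-\delta}$ is omitted.
\end{propos}
\begin{proof}
The motions $\gamma$ and $\gamma^{-1}$ have the same values of $|\theta|$ and $|u|$. By Theorem~\ref{comp}, it thus suffices to bound $N_\varepsilon(f_{r,R})$ for
\[
\varepsilon_x=b\big(|\theta|+\dist(\gamma x-x,\Z^2)\big).
\]
As $\delta$ is arbitrary, we may allow the exponent $(1+\delta)(\xi+\delta)$ in place of $\xi+\delta$. If an annulus is cut into disjoint concentric annuli, independence shows that its value of $N_\varepsilon$ is at most the product of their values. For the part inside radius $\rho^{1+\delta}$ we use, for $s\le\rho^{1+\delta}$,
\[
N_\varepsilon(f_{r,s})\le\alpha(r,s)\le C\rho^{(1+\delta)(\xi+\delta)}\alpha(r,s)^2.
\]
By (P1), it remains to prove
\begin{equation}\label{outer}
N_\varepsilon(f_{r,R})\le C|\theta|^{-\delta}\alpha(r,R)^2\qquad\text{for }r\ge\rho^{1+\delta}.
\end{equation}
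For large $\rho$ and $n\ge\rho^{1+\delta}$, (P2) gives $t(n)\le\rho^{-3/4-\delta/2}$. If $\theta=0$, then $\varepsilon_x=b\rho^{-3/4}\ge t(r)$, and (\ref{outer}) follows from (\ref{raise}) and (P3).

Let $\theta\ne0$ and fix $L>8$. For $n\ge\rho^{1+\delta}$, put $t=t(2n)$ and $W_n=\{x\in\Lambda_{Ln}:\varepsilon_x<t\}$. We claim that, uniformly in $n$ and $\gamma$,
\begin{equation}\label{bad}
|W_n|/n^2\to0\qquad\text{as }\rho\to\infty.
\end{equation}
Suppose first that $n|\theta|\ge\rho^{\delta/4}t$. The set $W_n$ is empty unless $t>b|\theta|$. The map $z\mapsto\gamma z-z$ is a similarity with ratio $2|\sin(\theta/2)|$. Its image of $\Lambda_{Ln}$ comes within distance $t/b$ of at most $C(1+Ln|\theta|)^2$ lattice points, each of which accounts for at most $C(t/\theta)^2$ pixels. Hence
\[
|W_n|/n^2\le C(\rho^{-\delta/4}+Lt)^2\to0.
\]
In the remaining case, $n|\theta|<\rho^{-3/4-\delta/4}$. Then $|\theta|<\rho^{-7/4}$, which forces $|u|=\rho^{-3/4}$. For large $\rho$ and $x\in\Lambda_{Ln}$ we get $|\gamma x-x-u|\le|u|/2$, and so $\varepsilon_x\ge b|u|/2>t$. Thus $W_n$ is empty, and (\ref{bad}) is proved.

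Let $8n<s\le Ln$. Obtain $\tilde\varepsilon$ by raising $\varepsilon$ to $t$ on $W_n\cap\Lambda_{2n,s/2}$. For these pixels, (P4) gives $\|Q_xf_{n,s}\|^2\le\pi(n/2)$. From (\ref{raise}) and $f_{n,s}\le f_{2n,s/2}$ we obtain
\[
N_\varepsilon(f_{n,s})\le N_{\tilde\varepsilon}(f_{n,s})+t|W_n|\pi(n/2)\le N_t(f_{2n,s/2})+C|W_n|/n^2.
\]
For fixed $L$, the probability $\alpha(n,s)$ is bounded away from zero. So (P1), (P3) and (\ref{bad}) show that, for $\rho\ge\rho_0(L,\delta)$,
\begin{equation}\label{annulus}
N_\varepsilon(f_{n,s})\le C_1\alpha(n,s)^2,
\end{equation}
where $C_1$ does not depend on $L$. By (P1), this also holds for $s\le8n$. If $n\ge|\theta|^{-2}$, it holds for all $s$ by (P3), because then $t(n)\le b|\theta|\le\varepsilon_x$.

We can therefore cut $\Lambda_{r,R}$ into $j\le2+2\log(1/|\theta|)/\log L$ annuli that satisfy (\ref{annulus}). By (P1), $N_\varepsilon(f_{r,R})\le C_2^j\alpha(r,R)^2$, with $C_2$ independent of $L$. Choosing $L$ with $2\log C_2\le\delta\log L$ yields (\ref{outer}).
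\end{proof}

Conversely, all grids sufficiently close to a given one can be treated together. The proof adapts the method of \citet{K}; stability estimates of this kind for dynamical percolation appear in \citet{GPS2}.

\begin{propos}\label{stable}
Fix $\delta\in(0,1)$ and $r\ge2$, and put $\tau=R^{-3/4-2\delta}$. With $C$ depending on $r$ and $\delta$,
\[
\P\big(f_{r,R}(Z^\gamma)=1\text{ for some }\gamma\text{ with }|u|\le\tau,\ |\theta|\le\tau/R\big)\le CR^{-\xi+\delta}.
\]
\end{propos}
\begin{proof}
Let $R$ be large. The motions in question displace the bins indexed by $\Lambda_{R+1}$ by at most $3\tau$. The \emph{rim} of a bin is its part within distance $3\tau$ of its boundary. Let $J_1$ be the set of pixels whose rim holds a point, and let $Z^-$ be the image obtained by discarding all points in rims. Then $J_1$ and $Z^-$ are independent. Each $Z^\gamma$ agrees with $Z^-$ on $\Lambda_R\setminus(J_1+\Lambda_1)$.

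The pixels of $Z^-$ are independent and black with probability $1/2-O(\tau)$. We may thus realize $Z^-$ by whitening an independent Bernoulli set $J_2$ in a critical image $Z^*$. The set $J=J_1\cup J_2$ is independent of $Z^*$ and contains each pixel independently with probability at most $C\tau$. Let $\tilde\alpha_k(n,s)$ be the probability that $f_{n,s}=1$ can be achieved by recolouring $Z^*$ on $J+\Lambda_1$. It suffices to bound $\tilde\alpha_k(r,R)$.

For $n\ge8$ and $L\ge10$, we have
\begin{equation}\label{rec}
\tilde\alpha_k(n,Ln)\le\alpha_k(3n,Ln/3)+C\tau(Ln)^2\,\tilde\alpha_2(2,n/2).
\end{equation}
To see this, suppose that the event on the left occurs, and delete the elements of $J\cap\Lambda_{2n,Ln/2}$ one at a time. If the event survives, then $f_{3n,Ln/3}(Z^*)=1$. Otherwise it is destroyed by the deletion of some $x$. Take a recolouring that worked just before this deletion. Resetting $x+\Lambda_1$ to the colours of $Z^*$ changes $f_{n,Ln}$. By (P4), two crossing clusters of $x+\Lambda_{2,n/2}$ can therefore be achieved by recolouring on $(J\setminus\{x\})+\Lambda_1$. This event is independent of $\{x\in J\}$, and summing over $x$ gives (\ref{rec}).

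By (P2), we can fix $L$ such that $\alpha_i(3n,Ln/3)\le\frac12(2L)^{-\xi_i+\delta}$ for $i\in\{2,k\}$ and all $n\ge8$. Put $n_j=8(2L)^j$. The events belonging to different annuli $\Lambda_{n_j,Ln_j}$ are independent. We show by induction that
\[
\tilde\alpha_i(n_j,Ln_j)\le(2L)^{-\xi_i+\delta}\qquad\text{for }i\in\{2,k\}\text{ and }n_j\le R.
\]
The bounds for the earlier indices imply $\tilde\alpha_2(2,n_j/2)\le(n_j/8)^{-5/4+\delta}$. For $n=n_j$, the last term of (\ref{rec}) is then at most $CL^2R^{-\delta}$. If $R$ is large, this completes the induction step for all $j$ in question. Finally, we multiply the bounds for the annuli contained in $\Lambda_{r,R}$.
\end{proof}

\section{Exceptional grids}\label{sec:exc}
Let $G$ be the group of rotations $(\theta,0)$, the group of shifts $(0,u)$, or the group of all motions $(\theta,u)$. Distances and volumes on $G$ refer to these coordinates. Put
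\[
E_k(G):=\{\gamma\in G: Z^\gamma\text{ has at least }k\text{ infinite black clusters}\}.
\]

\begin{theorem}\label{main}
Let $c\ge1$ and $\P(\mathrm{Po}(\kappa)\ge c)=1/2$, and use six-neighbour adjacency. Almost surely, the sets $E_k(G)$ have the Hausdorff dimensions in Table~\ref{tab}, where $\emptyset$ means that the set is empty. In particular, as $\gamma$ ranges over all motions, the number of infinite black clusters of $Z^\gamma$ takes exactly the values $0,1,2,3$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Dimension of the set of grids with at least $k$ infinite black clusters}\label{tab}
\vspace{2mm}
\begin{tabular}{ccccc}
\toprule
$k$&$\xi_k$&rotations&shifts&all motions\\
\midrule
1&$5/48$&$79/84$&$67/36$&$247/84$\\
2&$5/4$&$2/7$&$1/3$&$16/7$\\
3&$35/12$&$\emptyset$&$\emptyset$&$4/9$\\
4&$21/4$&$\emptyset$&$\emptyset$&$\emptyset$\\
\bottomrule
\end{tabular}
\end{table}

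\begin{proof}
For the three groups, respectively, put
\[
d=1-\frac{4\xi}7,\qquad d=2-\frac{4\xi}3,\qquad d=\min\Big\{3-\frac{4\xi}7,\ \frac{13-4\xi}3\Big\}.
\]
We have to show that $\dim E_k(G)=d$ if $d>0$, and that $E_k(G)$ is empty if $d<0$.

\emph{Upper bound.} If $\gamma\in E_k(G)$, there is an $r$ such that $f_{r,R}(Z^\gamma)=1$ for all $R$. By countable stability, we may fix $r$ and a bounded part of $G$. Cover this part by cells of size $\tau=R^{-3/4-2\delta}$ in $u$ and $\tau/R$ in $\theta$. By invariance and Proposition~\ref{stable}, each cell contains such a $\gamma$ with probability at most $CR^{-\xi+\delta}$.

Up to factors $CR^{O(\delta)}$, the expected numbers of these cells are $R^{7/4-\xi}$, $R^{3/2-\xi}$ and $R^{13/4-\xi}$ for the three groups. Their diameters are of order $\tau/R$, $\tau$ and $\tau$. In the third case we may also split each cell into $O(R^2)$ cubes of side $\tau/R$. Letting $R\to\infty$ and then $\delta\to0$ gives $\dim E_k(G)\le d$ if $d>0$. In the cases marked $\emptyset$, the expected number of cells tends to zero for small $\delta$, so the set is empty.

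\emph{An energy integral.} Now let $0<a<d$, and take $a>2$ if $d>2$. For small $\delta$, we claim that
\begin{equation}\label{energy}
\int(|u|+|\theta|)^{-a}\rho(\gamma)^{\xi+\delta}|\theta|^{-\delta}\,d\gamma<\infty
\end{equation}
over a neighbourhood of the identity in $G$, again without $|\theta|^{-\delta}$ for shifts. For rotations and for shifts this is immediate.

For all motions, consider the region where $\rho$ lies between $n$ and $2n$. There $|u|\le n^{-3/4}$ and $|\theta|\le n^{-7/4}$. If $a<2$, we use $(|u|+|\theta|)^{-a}\le|u|^{-a}$, and the region contributes at most $Cn^{\xi-13/4+3a/4+O(\delta)}$. If $a>2$, we use $\int(|u|+|\theta|)^{-a}du\le C|\theta|^{2-a}$, and it contributes at most $Cn^{\xi-7(3-a)/4+O(\delta)}$. In each case the exponent is negative, so summing over dyadic $n$ proves (\ref{energy}).

Fix a compact neighbourhood $H\subset G$ of the identity, of diameter at most $1$, such that Proposition~\ref{two} applies to $\gamma^{-1}\gamma'$ for all distinct $\gamma,\gamma'\in H$.

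\emph{Keeping the clusters apart.} Let $r\ge8$ and $R\ge6r$. Let $g_{r,R}$ indicate that $\Lambda_{r,R}$ has $k$ black clusters which join $\Lambda_{3r}$ to $\{|x|_\infty=R\}$ and are not adjacent to $\Lambda_{r-1}$. These remain distinct clusters of $\Lambda_R$, whatever the colours in $\Lambda_{r-1}$. The function $g_{r,R}$ decreases in $R$ and is bounded by $f_{3r,R}$. If $g_{r,R}(Z^\gamma)=1$ for all $R$, then the same $k$ pixels of $\Lambda_{3r}$ represent such clusters for infinitely many $R$, and hence $\gamma\in E_k(G)$.

We also have
\begin{equation}\label{first}
\E g_{r,R}(Z)\ge b\,\alpha(r,R).
\end{equation}
Indeed, condition on the innermost white circuit around $\Lambda_{r-1}$ in $\Lambda_{r,2r}$, which exists with probability at least $b$. The pixels outside the circuit are unaffected by the conditioning. For a fixed circuit, $f_{r,R}=1$ implies that the part of $\Lambda_R$ outside it has $k$ black clusters joining $\Lambda_{3r}$ to $\{|x|_\infty=R\}$. The latter event thus has probability at least $\alpha(r,R)$, and together with the white circuit it implies $g_{r,R}=1$.

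\emph{Lower bound.} We use the second moment method of \citet[Section 6]{SS}. Define random measures on $H$ by
\[
\mu_R(d\gamma)=\frac{g_{r,R}(Z^\gamma)}{|H|\,\E g_{r,R}(Z)}\,d\gamma,
\]
and let $\mathcal I(\mu)=\iint|\gamma-\gamma'|^{-a}\mu(d\gamma)\mu(d\gamma')$. Then $\E\mu_R(H)=1$. Since $\gamma^{-1}\gamma'=(\theta'-\theta,O_{-\theta}(u'-u))$, Proposition~\ref{two}, (P1), (\ref{energy}) and (\ref{first}) give
\[
\E\,\mu_R(H)^2\le\E\,\mathcal I(\mu_R)\le C,
\]
uniformly in $r$ and $R$.

The image is discontinuous in $\gamma$ where a point lies on a grid line, so we must keep the limit of $\mu_R$ away from such grids. Let $\mathcal L$ be the union of the boundaries of the bins, and put
\[
\Psi(\gamma)=\sum_{z\in\Phi,\ |z|>r/2}e^{-|z|}\,\dist(z,\gamma\mathcal L)^{-1/2}.
\]
This function is lower semicontinuous. By (P1), $\alpha(n,R)\le Cn^C\alpha(r,R)$ for $n\ge r$. The Mecke equation therefore yields
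\[
\E[g_{r,R}(Z^\gamma)\Psi(\gamma)]\le\kappa\int e^{-|z|}\dist(z,\gamma\mathcal L)^{-1/2}\alpha(3r+|z|+3,R)\,dz\le C(r)\alpha(r,R).
\]
Hence $\E\int\Psi\,d\mu_R$ is bounded in $R$. By the inequalities of Paley--Zygmund and Markov, there are constants $C'$, $C'(r)$ and $q>0$, with $q$ independent of $r$ and $R$, such that
\[
\P\Big(\mu_R(H)\ge\tfrac12,\quad\mathcal I(\mu_R)\le C',\quad\int\Psi\,d\mu_R\le C'(r)\Big)\ge q.
\]
Let $\Omega_r$ be the event that these three bounds hold for infinitely many $R$. Then $\P(\Omega_r)\ge q$.

On $\Omega_r$, a subsequence of $(\mu_R)$ converges weakly to a nonzero measure $\mu$ with $\mathcal I(\mu)<\infty$ and $\int\Psi\,d\mu<\infty$. For every $R$, this measure is supported by the closure of $\{\gamma\in H:g_{r,R}(Z^\gamma)=1\}$. If $\Psi(\gamma)<\infty$, no point relevant to $g_{r,R}$ lies on $\gamma\mathcal L$, so $\gamma'\mapsto g_{r,R}(Z^{\gamma'})$ is constant near $\gamma$. Thus $\mu$-almost every $\gamma$ satisfies $g_{r,R}(Z^\gamma)=1$ for all $R$ and belongs to $E_k(G)$. Frostman's criterion gives $\dim E_k(G)\ge a$ on $\Omega_r$.

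Finally, $\Omega_r$ depends only on the points with $|z|>r/2$. Hence $\limsup_r\Omega_r$ is a tail event of probability at least $q$, and so it has probability one. Letting $a\uparrow d$ proves the lower bound. The last assertion of the theorem follows because $3>247/84>16/7>4/9>0$.
\end{proof}

\section{Further comments and conclusions}\label{sec:end}
The Minkowski functionals of a binary image depend on the position of the grid in a moderate way, whereas at criticality even the number of infinite clusters depends on it. Several questions are left open.
\begin{itemize}
\item The Euler characteristic in \citet{EHKM} corresponds to eight-neighbour adjacency of black pixels. Sections~\ref{sec:comp} and~\ref{sec:shift} cover this convention, but Theorem~\ref{main} does not, since the results we cite as (P2) and (P3) concern the triangular lattice. Universality suggests the same table at the corresponding critical intensity.
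\item For $c\ge2$, Corollary~\ref{mink} implies that averaging a combination of Minkowski functionals over the shifts $u\in[0,1/2]^2$ multiplies its null variance by at most $1-b$, uniformly in $m$. This recalls the averaged shifted histogram of \citet{Sc}. Our constants are far from optimal, and the resulting effect on the power of the tests remains to be determined.
\item One may also allow shears and other area-preserving affine maps of the grid. A count of cells as in Section~\ref{sec:exc} suggests that four infinite black clusters then become possible, but not five. We have not proved this.
\end{itemize}

\end{document}
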